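\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\loc}{local}
\DeclareMathOperator{\glo}{global}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nd}{nd}
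\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\df}{def}

\begin{document}

\title[Minimal Primes of Predecessor Ideals]{Minimal Primes of the Predecessor Ideals of\\ Discrete DAG and Interventional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all irreducible components of the complex variety cut out by the ordered Markov property of a discrete DAG model, for every DAG, linear extension and finite state space. More generally, we find the minimal primes of the predecessor ideal and of the ideal of model invariants of every interventional staged tree. Each component is parametrized by a weighted collection of hard interventions in the original model, and a count on the tree decides which collections occur. For predecessor ideals we also decide which components are reduced, when the ideal is Cohen--Macaulay or prime, and when two linear extensions of a DAG give nested or equal ideals. For local Markov ideals of DAGs we describe the components by a polyhedral criterion. We do not determine embedded primes in general, and we show by example that they can be of a different kind.
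\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}

A discrete \emph{DAG model} consists of the distributions that factor according to a directed acyclic graph $\GG$. It can also be described by conditional independence relations. The shortest standard list of such relations is the \emph{ordered Markov property} for a linear extension $\pi$ of $\GG$: each variable is independent of its other predecessors given its parents. These relations are quadratic equations in the joint probabilities. They generate the \emph{predecessor ideal} $I_{\pred(\GG,\pi)}$, which Duarte and Solus \cite{DS20} introduced in their study of interventional models. Longer lists give the local and global Markov ideals. All of these ideals have the same zeros in the probability simplex. Their complex varieties can differ, and can have many irreducible components.

One component is always the Zariski closure of the model. Garcia, Stillman and Sturmfels \cite{GSS05} proved this for the local and global ideals, Duarte and G\"orgen \cite{DG20} for staged trees, and Duarte and Solus \cite{DS20} for predecessor ideals and interventional models. Later work has concentrated on this component \cite{ADV22,N22}. The remaining components were studied case by case in \cite{GSS05} for DAGs with at most five nodes, but to our knowledge they have not been described in general. For undirected graphs the Markov ideals are binomial, so the theory of Eisenbud and Sturmfels \cite{ES96} applies; see \cite{F11,KRS14} for decompositions of binomial conditional independence ideals. In the directed case the equations involve several different marginals and are not binomials in the joint probabilities. Duarte and Solus \cite[Section 5.2]{DS20} ask for the primary decompositions of predecessor ideals, and for the relation between the ideals of different linear extensions.

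Our main result, Theorem~\ref{thm:main}, gives all minimal primes of the predecessor ideal of any DAG or interventional staged tree. Over $\C$ a marginal probability can vanish by cancellation. The process then starts afresh below that vertex of the event tree, with the same later mechanisms, as it would after a hard intervention on the entire past. So interventional models already arise from the equations of a purely observational DAG model. To each possible set $F$ of nonvanishing marginals we attach such a model and an integer $\delta(F)$ that is read off the tree. We prove that
\[
F \text{ gives a component} \iff \delta(F')\le\delta(F)\ \text{ for all possible } F'\supseteq F .
\]
Theorem~\ref{thm:invariants} is the corresponding result for the ideal of model invariants of \cite{DG20,DS20}.

For predecessor ideals we go further. A bipartite matching decides which components are reduced (Theorem~\ref{thm:tangent}). The numbers $\delta(F)$ decide whether the ideal is Cohen--Macaulay and whether it is prime (Theorem~\ref{thm:CM}). In the prime case we obtain the defining ideal of the model, its degree, and a test for normality; this covers some models outside the balanced class of \cite{DS20}. Theorem~\ref{thm:orders} answers the question on linear extensions. Finally, we determine the components of the local Markov ideal of any DAG (Theorem~\ref{thm:local}) and show that those of the global Markov ideal are rational (Proposition~\ref{prop:global}).

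This falls short of a full primary decomposition. We do not compute multiplicities greater than one, nor the embedded primes when the variety fails to be equidimensional. Example~\ref{ex:embedded} shows that these involve questions of another type.

The key step is to write the predecessor variety as a linear section of a product of cones over Segre varieties, with one equation for each inner vertex of the tree. This presentation survives when marginals are set to zero, so Krull's height theorem bounds the dimension of every component on every such face. Sorting points by their support follows \cite{ES96}. Comparing numbers of equations and of vanishing coordinates is close to the treatment of lattice basis ideals by Ho\c{s}ten and Shapiro \cite{HS00}.

\section{Preliminaries}

We work over $\C$, and all dimensions are those of affine varieties. The zero set of an ideal $I$ is $\V(I)$. We use the following facts \cite{BV88}. The $2\times2$ minors of a generic $m\times d$ matrix generate a prime ideal. The quotient ring is normal, Cohen--Macaulay and Koszul, of dimension $m+d-1$ and degree $\binom{m+d-2}{d-1}$.

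\subsection{Interventional staged tree models}

\begin{definition}
A \emph{staged forest} $\TT$ is a finite disjoint union of rooted trees, with vertex set $V$, together with a partition of the non-leaf vertices into \emph{stages}. Every vertex $v$ of a stage $S$ has the same number $d_S$ of children. They are ordered as $v_1,\dots,v_{d_S}$, and the edge $e=(v\to v_i)$ has the label $\theta(e)=\theta_{S,i}$.
\end{definition}

Each tree represents one experiment. A staged tree is a staged forest with one tree. An interventional staged tree in the sense of \cite{DS20} becomes a staged forest when the levels before its splitting level are removed. Unlike \cite{DS20}, we allow the trees to have different shapes. A tree with a single vertex only contributes a free variable, so we assume that $\TT$ has none. A vertex is \emph{inner} if it is neither a root nor a leaf.

Let $\C[D]$ be the polynomial ring with a variable $p_\ell$ for each leaf $\ell$. The \emph{model ideal} $\ker(\Psi_\TT)$ consists of the relations among the expressions
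\[
p_\ell=a_r\prod_{e\in\lambda(r,\ell)}\theta(e),\qquad\text{where }\sum_{i=1}^{d_S}\theta_{S,i}=1\text{ for every stage }S.
\]
Here $r$ is the root above $\ell$, $\lambda(r,\ell)$ is the path from $r$ to $\ell$, and $a_r$ is a free parameter.

For $v\in V$ let $p_v$ be the sum of the $p_\ell$ over the leaves at or below $v$. For $v\in S$ put $v_0=v$ and call $(v_0,v_1,\dots,v_{d_S})$ the \emph{star} of $v$. The \emph{stage matrix} $M_S$ has one row $(p_{v_0},\dots,p_{v_{d_S}})$ for each $v\in S$. Its rows lie in the hyperplane
\[
H_S=\{y\in\C^{d_S+1}: y_0=y_1+\dots+y_{d_S}\}.
\]

\begin{definition}
The \emph{predecessor ideal} $I_\TT$ is generated by all $2\times2$ minors of the stage matrices. The \emph{ideal of model invariants} $I^*_\TT$ is generated by those minors that use column $0$.
\end{definition}

The ideal $I_\TT$ is called $I_{\mathrm{paths}}$ in \cite{DG20}, and $I^*_\TT$ is the ideal $I_{\mathcal M(\TT)}$ of \cite{DS20}.

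\subsection{Discrete DAG models}

Let $\GG$ be a DAG on $[n]$, and let $X_k$ take $d_k\ge2$ values. Write $\RR_A=\prod_{k\in A}[d_k]$, and let $p_{\xx_A+}$ be the marginal at $\xx_A\in\RR_A$. The ideal $I_{A\indep B|C}$ is generated by the $2\times2$ minors of the matrices $(p_{\xx_A\xx_B\xx_C+})_{\xx_A,\xx_B}$, one for each $\xx_C$. If $\pi_{<k}$ is the set of nodes before $k$ in the linear extension $\pi$, and $\nd(k)$ is the set of nondescendants of $k$ other than $k$, then
\[
I_{\pred(\GG,\pi)}=\sum_k I_{k\indep\pi_{<k}\setminus\pa(k)\,|\,\pa(k)},\qquad
I_{\loc(\GG)}=\sum_k I_{k\indep\nd(k)\setminus\pa(k)\,|\,\pa(k)}.
\]
The ideal $I_{\glo(\GG)}$ is the corresponding sum over all d-separations. We have $I_{\pred(\GG,\pi)}\subseteq I_{\loc(\GG)}\subseteq I_{\glo(\GG)}$.

Number the nodes so that $\pi=12\cdots n$. The staged tree $\TT_\GG^\pi$ has $\RR_{[k]}$ as its $k$th level, and two vertices of level $k-1$ share a stage when they agree on $\pa(k)$. Its predecessor ideal is $I_{\pred(\GG,\pi)}$. For a collection $\I$ of intervention targets, take one copy of $\TT_\GG^\pi$ for each target. On level $k-1$, merge corresponding stages of the copies whose target does not contain $k$. This staged forest represents the interventional DAG model.

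\subsection{Supports}

For a point $p$ let $\supp(p)=\{v\in V:p_v\ne0\}$. For $F\subseteq V$ and a non-leaf vertex $v$, put $F_v=\{i:v_i\in F\}$.

\begin{definition}\label{def:support}
A non-leaf vertex $v$ is \emph{active} for $F$ if $F_v\neq\emptyset$, and a stage is \emph{active} if it has an active vertex. The set $F$ is a \emph{support} if, in each active stage $S$, all active vertices have the same set $F_v=:F_S$, and $|F_S|\ge2$. An active stage is \emph{live} if $0\in F_S$ and \emph{null} otherwise.

The \emph{blocks} of a support $F$ are the classes of the equivalence relation on $F$ generated by lying in a common star. If $b(F)$ is their number, we set
\[
\delta(F)=b(F)+\sum_{S\text{ active}}(|F_S|-2).
\]
A support $F$ is \emph{dominant} if $\delta(F')\le\delta(F)$ for every support $F'\supseteq F$.
\end{definition}

Join two active vertices when their stars share an element of $F$. This gives a forest whose edges are the inner vertices in $F$ and whose components correspond to the blocks. Therefore
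\begin{equation}\label{eq:euler}
b(F)=\#\{\text{active vertices}\}-\#\{\text{inner vertices in }F\}.
\end{equation}

Let $\TT_F$ be the staged forest induced on a support $F$. Its stages come from the live stages of $\TT$. Its roots are the roots of $\TT$ in $F$, together with the vertices $v_i$ for which $v$ is active in a null stage $S$ and $i\in F_S$.

\begin{definition}\label{def:prime}
The ideal $\pp_F\subseteq\C[D]$ consists of the relations among the expressions
\[
p_\ell=0\quad(\ell\notin F),\qquad p_\ell=a_r\prod_{e\in\lambda(r,\ell)}\theta(e)\quad(\ell\in F),
\]
where $r$ is the root of $\TT_F$ above $\ell$. The sum $\sum_{i\in F_S\setminus\{0\}}\theta_{S,i}$ is $1$ for a live stage and $0$ for a null stage. At the new roots $a_{v_i}=u_v\theta_{S,i}$. The $u_v$, and the $a_r$ for roots of $\TT$, are free.
\end{definition}

The parameters range over an affine space, so $\pp_F$ is prime. It is defined over $\mathbb Q$, so the decompositions into such primes below also hold over $\R$. Note that $\pp_V=\ker(\Psi_\TT)$.

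\begin{remark}
Definition~\ref{def:prime} is the parametrization of the interventional model $\TT_F$, with the weights of the experiments below each null stage tied into a rank one matrix with zero row sums. In $\TT_\GG^\pi$, the tree rooted at $r=x_1\cdots x_k$ describes the hard intervention that sets $X_{[k]}=r$, in a model where some conditional probabilities vanish.
\end{remark}

\section{Predecessor Ideals of DAG Models}

We first state the decomposition for DAGs. It follows from Theorems~\ref{thm:main} and~\ref{thm:CM} in the next section.

\begin{theorem}\label{thm:DAG}
Let $\GG$ be a DAG with linear extension $\pi$.
\begin{enumerate}
\item The minimal primes of $I_{\pred(\GG,\pi)}$ are the ideals $\pp_F$, where $F$ runs over the dominant supports of $\TT_\GG^\pi$. The variety $\V(\pp_F)$ is rational of dimension $\delta(F)$.
\item If $\V(I_{\pred(\GG,\pi)})$ is equidimensional, then $I_{\pred(\GG,\pi)}$ has no embedded primes. If the variety is irreducible, then the ideal is prime.
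\end{enumerate}
\end{theorem}

\begin{example}\label{ex:contraction}
Take three binary variables, the single edge $2\to3$, and $\pi=123$. The relations are $X_2\indep X_1$ and $X_3\indep X_1\mid X_2$. The following table lists four of the supports.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$F$ & null stages & $b(F)$ & $\delta(F)$ & dominant\\ \hline
$V$ & none & $1$ & $5$ & yes\\
$V\setminus\{11,21\}$ & $\{11,21\}$ & $3$ & $5$ & yes\\
$V\setminus\{12,22\}$ & $\{12,22\}$ & $3$ & $5$ & yes\\
the leaves & both of these & $4$ & $4$ & no\\ \hline
\end{tabular}
\end{center}
The first three rows give the three known components of the ideal of the binary contraction axiom \cite[Section 3.1]{DSS09}.
\end{example}

\subsection{Dependence on the linear extension}

For distributions, the ordered Markov property implies every d-separation. Over $\C$ it implies only what follows from a single one of its relations.

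\begin{lemma}\label{lem:implication}
Let $A,B,C\subseteq[n]$ be disjoint with $A,B\ne\emptyset$, and let $k$ be the last node of $A\cup B\cup C$ in $\pi$. The following are equivalent:
\begin{enumerate}
\item $I_{A\indep B|C}\subseteq I_{\pred(\GG,\pi)}$,
\item $I_{A\indep B|C}\subseteq\sqrt{I_{\pred(\GG,\pi)}}$, and
\item one of $A,B$ equals $\{k\}$, and $\pa(k)\subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi=12\cdots n$. Assume (3). Up to transposition, the rows of each matrix defining $I_{A\indep B|C}$ are sums of rows of one stage matrix, with column $0$ deleted. This gives (1), and (1) implies (2).

Now suppose that (3) fails. A tensor $q$ on $\RR_{[k]}$ that satisfies the first $k$ relations extends to the zero $q\otimes e_1\otimes\dots\otimes e_1$ of $I_{\pred(\GG,\pi)}$. Choose $\xx,\xx'\in\RR_{[k-1]}$ that agree exactly on $C\setminus\{k\}$.

If neither $A$ nor $B$ is $\{k\}$, take $q=(e_\xx+e_{\xx'})\otimes(e_1-e_2)$. Its earlier marginals vanish and it satisfies the $k$th relation. The entries with $x_k=1$ give a $2\times2$ identity submatrix in a matrix defining $I_{A\indep B|C}$.

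Otherwise we may assume that $A=\{k\}$ and $\pa(k)\not\subseteq C$. Take $q=e_\xx\otimes e_1+e_{\xx'}\otimes(e_1-e_2)$. Its earlier marginals are point masses. It satisfies the $k$th relation because $\xx$ and $\xx'$ lie in different stages. The matrix for $\xx_C$ has the independent columns $e_1$ and $e_1-e_2$. In both cases (2) fails.
\end{proof}

\begin{theorem}\label{thm:orders}
Let $\pi$ and $\sigma$ be linear extensions of $\GG$.
\begin{enumerate}
\item We have $I_{\pred(\GG,\sigma)}\subseteq I_{\pred(\GG,\pi)}$ if and only if $\sigma_{<k}=\pa(k)\cup\{j\}$ whenever $j$ is before $k$ in $\sigma$ and after $k$ in $\pi$.
\item The two ideals are equal if and only if $\pi$ arises from $\sigma$ by swapping disjoint consecutive pairs $j,k$ with $\pa(j)=\pa(k)=\sigma_{<j}$.
\item The same conditions characterize containment and equality of the radicals.
\item The ideal $I_{\loc(\GG)}$ is a sum of $w$ predecessor ideals, where $w$ is the width of the ancestor order of $\GG$.
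\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:implication} to the relation $X_k\indep X_B\mid X_{\pa(k)}$, where $B=\sigma_{<k}\setminus\pa(k)$ is nonempty. If $B\subseteq\pi_{<k}$, it is implied. Otherwise its last node in $\pi$ is some $j\in B$, and it is implied if and only if $B=\{j\}$ and $\pa(j)\subseteq\pa(k)$. The second condition follows from the first, because $\pa(j)\subseteq\sigma_{<k}\setminus\{j\}$. This proves (1) and (3).

Suppose that the ideals are equal, and let $j,k$ be as in (1). Applying (1) in both directions gives
\[
\pa(j)\subseteq\sigma_{<j}\subseteq\pa(k)\subseteq\pi_{<k}\subseteq\pa(j).
\]
So these sets are equal, and $j,k$ occupy the same two consecutive positions in both orders. Conversely, such swaps do not change the set of nontrivial relations. This proves (2).

For a chain $k_1,\dots,k_r$ in the ancestor order, the sets
\[
\nd(k_1)\subset\nd(k_1)\cup\{k_1\}\subseteq\nd(k_2)\subset\cdots
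\]
are closed under taking parents. Hence some linear extension has $\pi_{<k_i}=\nd(k_i)$ for all $i$. Its predecessor ideal contains the local relations of all nodes of the chain. By Dilworth's theorem, $w$ chains cover $[n]$.
\end{proof}

\subsection{Prime predecessor ideals}

Let $\pi=12\cdots n$, and call a node $k$ \emph{deficient} if $\pa(k)\ne[k-1]$.

\begin{theorem}\label{thm:graphprime}
The following are equivalent:
\begin{enumerate}
\item $I_{\pred(\GG,\pi)}$ is prime for all $d_1,\dots,d_n\ge2$,
\item $\V(I_{\pred(\GG,\pi)})$ is equidimensional for all $d_1,\dots,d_n\ge2$, and
\item $[j]\subseteq\pa(k)$ for all deficient nodes $j<k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Suppose that $j<k$ are deficient and $i\in[j]\setminus\pa(k)$. The vertices of level at least $k$ form a support $F$, and
\[
\delta(F)-\delta(V)=\sum_{l<k}(d_l-1)\big(|\RR_{[l-1]}|-|\RR_{\pa(l)}|\big)-|\RR_{\pa(k)}|.
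\]
The summands are nonnegative, and the one with $l=j$ is at least $d_i-1$. The last term does not involve $d_i$. For large $d_i$, some component therefore has larger dimension than the component $\V(\pp_V)$. Thus (2) implies (3).

Assume (3). By Theorem~\ref{thm:DAG} it suffices to show that the variety $U_k\subseteq\C^{\RR_{[k]}}$ of the first $k$ relations is irreducible. We use induction, starting from $U_0=\C$. If $k$ is not deficient, $U_k$ is the product of $U_{k-1}$ and an affine space.

Otherwise let $j$ be the previous deficient node, or $0$ if there is none, and put $N=|\RR_{[j]}|$. By (3), the $k$th relation says that each of the $N$ slices obtained by fixing $\xx\in\RR_{[j]}$ lies in an irreducible cone $K$. This cone is a product of varieties of matrices of rank at most one. So $U_k$ is cut out of $U_j\times K^N$ by $N$ equations, which say that the entries of slice $\xx$ sum to $p_{\xx+}$. Each component of $U_k$ has dimension at least $\dim U_j+N(\dim K-1)$, and each fiber over $U_j$ has dimension $N(\dim K-1)$. Hence each component dominates $U_j$ and meets the open set where all $p_{\xx+}\ne0$. This open set is the product of an open subset of $U_j$ and $N$ open subsets of $\mathbb P(K)$, so it is irreducible.
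\end{proof}

\section{Components for Interventional Staged Tree Models}

In this section $\TT$ is an arbitrary staged forest.

\subsection{The strata}

For $F\subseteq V$ let
\[
W_F=\{p\in\V(I_\TT):\supp(p)=F\},\qquad Z_F=\{p\in\V(I_\TT):\supp(p)\subseteq F\}.
\]
For a support $F$, let $\Theta_F$ be the set of tuples $y=(y_S)_{S\text{ active}}$ in which $y_S\in H_S$ is nonzero exactly in the positions $F_S$ and has first nonzero entry $1$. This is a nonempty open subset of an affine space of dimension $\sum_S(|F_S|-2)$.

\begin{lemma}\label{lem:strata}
The set $W_F$ is nonempty if and only if $F$ is a support. In that case $W_F\cong\Theta_F\times(\C^*)^{b(F)}$, and $\overline{W_F}=\V(\pp_F)$ is a rational variety of dimension $\delta(F)$.
\end{lemma}

\begin{proof}
The nonzero rows of a rank one matrix are nonzero in the same positions, and a nonzero vector in $H_S$ has at least two nonzero entries. So $F$ is a support if $W_F\neq\emptyset$.

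Let $F$ be a support. A function $p:V\to\C$ with support $F$ lies in $W_F$ if and only if there is $y\in\Theta_F$ such that the row of every active $v\in S$ is a multiple of $y_S$. This $y$ is unique and depends regularly on $p$.

Put $\tilde y_{S,i}=y_{S,i}$ if $S$ is active and $i\in F_S$, and $\tilde y_{S,i}=1$ otherwise. Let $m_w$ be the product of the $\tilde y_{S,i}$ over the labels on the path to $w$ from its root in $\TT$. Then
\begin{equation}\label{eq:potential}
m_{v_i}=m_v\,y_{S,i}\qquad\text{for all active }v\in S\text{ and all }i\in F_S .
\end{equation}
For $i=0$ this holds because $y_{S,0}=1$ in a live stage. By \eqref{eq:potential}, the row of $v$ is a multiple of $y_S$ if and only if $p_w/m_w$ is constant on the elements $w\in F$ of its star. Hence the points of $W_F$ are exactly those with
\begin{equation}\label{eq:blocks}
p_w=c_{[w]}\,m_w\qquad(w\in F),
\end{equation}
where $c_{[w]}\in\C^*$ depends only on the block of $w$. This gives the isomorphism. Putting $\theta_{S,i}=y_{S,i}$, these are the points obtained in Definition~\ref{def:prime} from nonzero parameter values.
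\end{proof}

\subsection{Minimal primes}

We now treat the stage matrices as independent of one another. Let $Y_S$ be the variety of matrices of rank at most one whose rows are indexed by $S$ and lie in $H_S$. Put $Y=\prod_SY_S$. An inner vertex $w$ occupies two positions in these matrices. Let $\alpha_w$ be the entry in column $0$ of the row of $w$, and let $\beta_w$ be the entry for $w$ in the row of its parent. Then
\begin{equation}\label{eq:section}
\C[D]/I_\TT\;\cong\;\C[Y]/\langle\alpha_w-\beta_w: w\text{ inner}\rangle .
\end{equation}
For a support $F$, let $Y_F\subseteq Y$ be defined by setting the entry $(v,i)$ to zero whenever $v_i\notin F$.

\begin{lemma}\label{lem:krull}
If $F$ is a support, every irreducible component of $Z_F$ has dimension at least $\delta(F)$.
\end{lemma}

\begin{proof}
Let $S$ be an active stage with $n_S$ active vertices. Since $F$ is a support, the entries of this stage that are not set to zero form an $n_S\times|F_S|$ submatrix. Its rows satisfy one linear relation. The corresponding factor of $Y_F$ is therefore the variety of $n_S\times(|F_S|-1)$ matrices of rank at most one. So $Y_F$ is irreducible of dimension $\sum_{S\text{ active}}(n_S+|F_S|-2)$.

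The set $Z_F$ is cut out of $Y_F$ by the forms $\alpha_w-\beta_w$. For $w\notin F$, both $\alpha_w$ and $\beta_w$ vanish on $Y_F$. Hence one equation for each inner vertex in $F$ suffices. The claim follows from Krull's height theorem and \eqref{eq:euler}.
\end{proof}

\begin{theorem}\label{thm:main}
The map $F\mapsto\pp_F$ is a bijection from the dominant supports of $\TT$ to the minimal primes of $I_\TT$. In particular,
\[
\sqrt{I_\TT}=\bigcap_{F\text{ dominant}}\pp_F\qquad\text{and}\qquad\dim\V(I_\TT)=\max_F\delta(F),
\]
and no component has smaller dimension than $\V(\ker(\Psi_\TT))$.
\end{theorem}

\begin{proof}
The finitely many irreducible sets $W_F$ cover $\V(I_\TT)$. So the components are the maximal ones among their closures. These closures are distinct, because $F=\{v:p_v\notin\pp_F\}$.

If $\overline{W_F}\subsetneq\overline{W_{F'}}$, then $F\subseteq F'$ and $\delta(F)<\delta(F')$, so $F$ is not dominant. Conversely, suppose that $F\subseteq F'$ and $\delta(F)<\delta(F')$. The irreducible set $W_F$ lies in some component of $Z_{F'}$. By Lemma~\ref{lem:krull} that component has dimension greater than $\delta(F)$, so $\overline{W_F}$ is not a component of $\V(I_\TT)$. For the last assertion take $F'=V$ in the definition of dominance.
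\end{proof}

The component that contains $W_F$ in this proof need not be $\overline{W_{F'}}$. The criterion is simple because we never have to find it.

We turn to the ideal of model invariants. For $F\subseteq V$, let $\TT^F$ be obtained from $\TT$ by splitting every stage that is disjoint from $F$ into singletons. Call $F$ a \emph{weak support} if it is a support of $\TT^F$. Write $W^*_F$, $\pp^*_F$ and $\delta^*(F)$ for its stratum, prime and dimension in $\TT^F$. A stage $S$ of $\TT$ is \emph{thick} for $F$ if it is disjoint from $F$, has at least two active vertices, and $|\bigcup_{v\in S}F_v|\ge3$.

\begin{theorem}\label{thm:invariants}
The minimal primes of $I^*_\TT$ are the ideals $\pp_F^*$ for the weak supports $F$ with the following property: $\delta^*(F')\le\delta^*(F)$ for every weak support $F'\supseteq F$ that is disjoint from all thick stages of $F$.
\end{theorem}

\begin{proof}
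A point lies in $\V(I_\TT^*)$ if and only if each stage matrix has rank at most one or has a zero column $0$. So the points of $\V(I^*_\TT)$ with support $F$ form the set $W_F^*$. By Lemma~\ref{lem:strata} for $\TT^F$, the matrix $M_S$ has rank at least two somewhere on $W^*_F$ if and only if $S$ is thick.

Suppose that $\overline{W^*_F}\subsetneq\overline{W^*_{F'}}$. Then $F\subseteq F'$ and $\delta^*(F)<\delta^*(F')$. Every stage that meets $F'$ has rank at most one on $\overline{W^*_{F'}}$, so it is not thick for $F$. Thus $F'$ violates the stated property.

Conversely, let $F'$ violate the property. Let $Z$ be the set $Z_{F'}$ formed in $\TT^{F'}$. Then $W^*_F\subseteq Z\subseteq\V(I^*_\TT)$. By Lemma~\ref{lem:krull}, all components of $Z$ have dimension greater than $\delta^*(F)$.
\end{proof}

\subsection{Reduced components}

\begin{definition}
A support $F$ has the following \emph{demands}.
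\begin{enumerate}
\item[(a)] One for each inactive vertex $v$ of an active stage $S$. It is adjacent to the vertices $v_i$ with $i\in F_S$.
\item[(b)] One for each active stage $S$ and each $i\in\{0,\dots,d_S\}\setminus F_S$. It is adjacent to the vertices $v_i$ with $v\in S$ active.
\item[(c)] A group of $d_S$ for each vertex $v$ of an inactive stage $S$. Each is adjacent to $v_0,\dots,v_{d_S}$.
\end{enumerate}
The \emph{defect} $\df(F)$ is the number of demands left unmatched by a maximum matching between demands and inner vertices.
\end{definition}

\begin{theorem}\label{thm:tangent}
At a general point of $W_F$, the tangent space of the scheme defined by $I_\TT$ has dimension $\delta(F)+\df(F)$. Consequently, $\pp_F$ is itself an isolated primary component of $I_\TT$ if and only if $\df(F)=0$.
\end{theorem}

\begin{proof}
Fix $p\in W_F$, viewed in $Y$ through \eqref{eq:section}. The variety $Y_F$ is smooth at $p$. Put $N=T_pY/T_pY_F$, and write $w'$ for the parent of $w$.

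Scaling the row of each $v$ at rate $t_v$ gives a vector in $T_pY_F$ on which $\alpha_w-\beta_w$ has the value $(t_w-t_{w'})p_w$. Since $\TT$ is a forest, these differences can be prescribed freely. So the forms $\alpha_w-\beta_w$ with $w\in F$ are independent on $T_pY_F$. The forms with $w\notin F$ vanish on $T_pY_F$ and descend to $N$. By \eqref{eq:euler}, the tangent space in question has dimension
\[
\delta(F)+\dim N-\operatorname{rank}_N\{\alpha_w-\beta_w: w\notin F\text{ inner}\}.
\]

We describe $N$ stage by stage. If $S$ is active, then $M_S=u\otimes y$ at $p$, and the tangent vectors are $\dot u\otimes y+u\otimes\dot y$. This stage contributes to $N$ the coordinates $\dot u_v$ for inactive $v$ and $\dot y_i$ for $i\notin F_S$. They correspond to the demands (a) and (b). An entry $(v,i)$ with $v_i\notin F$ is $y_i\dot u_v$ if $i\in F_S$, is $u_v\dot y_i$ if $v$ is active, and is zero otherwise. If $S$ is inactive, it contributes one copy of $H_S$ for each of its vertices. Any $d_S$ entries of such a row are independent, which corresponds to (c).

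Thus $\dim N$ is the number of demands. Moreover, if we select one of $\alpha_w,\beta_w$ for each inner $w\notin F$, the largest possible rank of the selected forms on $N$ is the size $\mu$ of a maximum matching.

Each minor of the system $\{\alpha_w-\lambda_w\beta_w\}$ is a polynomial in $\lambda$ whose coefficients are, up to sign, the corresponding minors of the selections. So this system has rank at most $\mu$ for all $\lambda$, and rank $\mu$ for general $\lambda$. Choose general nonzero $\lambda_w$ for $w\notin F$, and put $\lambda_w=1$ for $w\in F$. Since $\TT$ is a forest, there are nonzero scalars $t_v$ with $t_{w'}=\lambda_wt_w$ for all inner $w$. Let $\tau$ multiply the row of each $v$ by $t_v$. It is an automorphism of $Y$ that preserves $Y_F$, and
\[
(\alpha_w-\beta_w)\circ\tau=t_w(\alpha_w-\lambda_w\beta_w).
\]
Hence $\tau(p)\in W_F$, and the rank at $\tau(p)$ is $\mu$. By semicontinuity it is $\mu$ at a general point of $W_F$.

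Finally, the scheme coincides with the smooth variety $W_F$ near a point if and only if its tangent space there has dimension $\delta(F)$.
\end{proof}

\begin{example}
Take the DAG with no edges on three binary variables, and let $L$ be the set of leaves. The supports containing $L$ consist of all vertices of level at least $3$, $2$, $1$ or $0$. Their values of $\delta$ are $4,3,3,4$, so $L$ is dominant. It has seven demands, while the tree has six inner vertices. Hence this predecessor ideal is not radical.
\end{example}

\subsection{Equidimensional predecessor ideals}

\begin{theorem}\label{thm:CM}
The following are equivalent:
\begin{enumerate}
\item $\delta(F)\le\delta(V)$ for every support $F$,
\item $\V(I_\TT)$ is equidimensional, and
\item $\C[D]/I_\TT$ is Cohen--Macaulay.
\end{enumerate}
In this case $I_\TT$ has no embedded primes, $\C[D]/I_\TT$ is Koszul, and
\[
\deg I_\TT=\prod_S\binom{|S|+d_S-2}{d_S-1}.
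\]
Also in this case, $I_\TT$ is radical if and only if $\df(F)=0$ whenever $\delta(F)=\delta(V)$.

We have $I_\TT=\ker(\Psi_\TT)$ if and only if $\delta(F)<\delta(V)$ for every support $F\ne V$, and this holds if and only if $\V(I_\TT)$ is irreducible. When it holds, $\V(I_\TT)$ is normal if and only if $\df(F)=1$ whenever $\delta(F)=\delta(V)-1$.
\end{theorem}

\begin{proof}
Conditions (1) and (2) are equivalent by Theorem~\ref{thm:main}, and (3) implies (2). Under (1), the linear forms in \eqref{eq:section} lower the dimension of the Cohen--Macaulay graded ring $\C[Y]$ by exactly their number. They are therefore a regular sequence, which gives (3). Factoring out a regular sequence of linear forms preserves the degree and the Koszul property \cite{CDR13}. A Cohen--Macaulay ring has no embedded primes. So it is reduced if and only if it is reduced at its minimal primes, and Theorem~\ref{thm:tangent} decides this.

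If $\V(I_\TT)$ is irreducible, it is the closure of its open subset $W_V$, and all other strata have smaller dimension. If the strict inequalities hold, then $\pp_V$ is the only associated prime. Since $V$ has no demands, $I_\TT=\pp_V$. This proves the stated equivalences.

In that case, by Serre's criterion, normality is equivalent to smoothness in codimension one. The open set $W_V$ is smooth. It remains to consider general points of the strata of dimension $\delta(V)-1$, where Theorem~\ref{thm:tangent} applies.
\end{proof}

\begin{example}\label{ex:chain}
Consider $1\to2\to3$ with $K\ge2$ experiments: the observational one and $K-1$ soft interventions on node $2$. The target is not ancestrally closed, so the model is not balanced \cite{DS20}. The roots form one stage $S_0$, level $1$ consists of singleton stages, and level $2$ has stages $S_1,\dots,S_{d_2}$. Put $c=(K-1)(d_1-1)$ and let $L$ be the set of leaves. Then
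\[
\delta(L)=Kd_1d_2+d_2(d_3-2)=\delta(V)+c-d_2,
\]
and $Z_L=Y_L$ is irreducible.

At a point outside $Z_L$, column $0$ of some $M_{S_j}$ with $j\ge1$ is nonzero. That column is determined by $M_{S_0}$ and the other $M_{S_i}$. So the locus in $\V(I_\TT)$ where it is nonzero is an open subset of $\C^{d_3-1}\times\prod_{i\ne j}Y_{S_i}$, with $0\le i\le d_2$. This locus is irreducible and normal, and it contains $W_V$.

It follows that there are exactly two components if $d_2\le c$. If $d_2>c$, then the stage minors generate the model ideal, and its quotient ring is Cohen--Macaulay and Koszul. The variety is normal if $d_2\ge c+2$. It is not normal if $d_2=c+1$, because $L$ has $d_2\ge2$ more demands than there are inner vertices. This last case includes a single soft intervention on the binary chain.
\end{example}

\subsection{Limits of the description}

By Theorem~\ref{thm:tangent}, reduced components can be recognized in polynomial time. For arbitrary components this is not possible unless $\mathrm P=\mathrm{NP}$.

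\begin{proposition}\label{prop:hard}
Given a staged forest $\TT$ and a support $F$, it is coNP-complete to decide whether $\pp_F$ is a minimal prime of $I_\TT$.
\end{proposition}

\begin{proof}
The problem is in coNP by Theorem~\ref{thm:main}. We reduce from the independent set problem. Let $H$ be a graph on $[n]$ and let $m\ge1$. Our forest has stages $D_1,\dots,D_n,D_\infty$, each vertex of which has two leaves as children. They are placed as follows.
\begin{enumerate}
\item There is a binary stage $S_0$ of $m$ roots. The first child of each is a leaf. The second child is a singleton stage with $n$ children, the $x$th of which lies in $D_x$.
\item For each edge $xy$ of $H$ there is a binary stage of two roots. The children of one lie in $D_x,D_\infty$ and those of the other in $D_\infty,D_y$, in this order.
\item There is a binary stage of $\kappa=\sum_S(d_S-1)$ roots, all of whose children lie in $D_\infty$.
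\end{enumerate}
Let $F$ consist of $S_0$ and all leaves, so that $\delta(F)=b(F)$. Let $F'\supsetneq F$ be a support. Each $D_x$ is contained in $F'$ or disjoint from it. Let $J$ consist of the $x$ with $D_x\subseteq F'$, together with $0$ if $2\in F'_{S_0}$. Then $J\ne\emptyset$, and every block of $F'$ contains a block of $F$.

If $\infty\in J$, the stars in (3) merge $\kappa$ pairs of blocks, so $\delta(F')\le\delta(F)$. Suppose that $\infty\notin J$. The stages in (2) force $J\setminus\{0\}$ to be independent in $H$, and they do not affect $\delta$. The singleton stages force $|J|\ge2$. Conversely, every $J$ with these properties comes from a support. Each element of $J$ enlarges one set $F_S$ by one. Each singleton stage contributes $|J|-2$ and merges $|J|$ blocks into one. Hence $\delta(F')-\delta(F)=|J|-m$. So $F$ fails to be dominant if and only if $H$ has an independent set of size $m$.
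\end{proof}

\begin{example}\label{ex:embedded}
Let $\pa(2)=\pa(3)=\{1\}$, $\pa(4)=\{1,2,3\}$ and $\pa(5)=\{4\}$, with $(d_1,\dots,d_5)=(r,2,2,k,2)$. Put $Q_j(\xx)=p_{\xx j1}$ for $\xx\in\RR_{[3]}$ and $j\in[k]$. On the open set where all $Q_j\ne0$, the last relation says that $p_{\xx j+}=s_jQ_j(\xx)$ for scalars $s_j$. In the coordinates $(Q,s)$, the predecessor ideal is generated by
\[
q_i=\det\Big(\sum_{j=1}^k s_jQ_j(i,\cdot,\cdot)\Big),\qquad i\in[r].
\]
For $r\ge k$ the locus $s=0$ is a component. It belongs to the set $L$ of leaves. Its multiplicity is the length of $\C[s]/\langle q_1,\dots,q_r\rangle$ for $r$ general quadrics of rank at most four. So the multiplicities include a problem of Fr\"oberg type.

Now let $r=3$ and $k=2$, and grade $B=\C[Q,s]/\langle q_1,q_2,q_3\rangle$ by the degree in $s$. The $\C[Q]$-module $B_2$ is the cokernel of the $3\times3$ coefficient matrix of the $q_i$, whose determinant $\Delta$ is not identically zero. Choose a point $Q^0$ with nonzero entries at which $q_1,q_2$ are coprime and $q_3=q_2$. Let $\mathfrak r$ be the prime of a component of $\{\Delta=0\}$ through $Q^0$. Two coprime binary quadrics generate all cubics, so $(B_3)_{\mathfrak r}=0$. Hence $(B_2)_{\mathfrak r}$ is a nonzero module of finite length that is killed by $s_1$ and $s_2$. Therefore $\mathfrak r+\langle s_1,s_2\rangle$ is an associated prime. Its variety is a hypersurface in $\overline{W_L}$ that meets $W_L$. It thus gives an embedded prime of $I_{\pred(\GG,\pi)}$ that is not of the form $\pp_F$.
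\end{example}

\section{Local and Global Markov Ideals}

The stratification extends to the local Markov ideal if we use all linear extensions at once. Call $A\subseteq[n]$ \emph{ancestral} if it contains the parents of its nodes. In this section $V$ is the set of all outcomes $\xx_A$ with $A$ ancestral, and the coordinate of $\xx_A$ is $p_{\xx_A+}$. For $k\notin A$ with $\pa(k)\subseteq A$, the tuple
\[
(\xx_A,\ \xx_A1,\ \dots,\ \xx_Ad_k)
\]
formed by $\xx_A$ and its extensions to $A\cup\{k\}$ is a \emph{star}, and its \emph{stage} is $(k,\xx_{\pa(k)})$. The stage matrices have one row for each star. We define supports, blocks, $\delta$ and $\Theta_F$ as before, with active stars in place of active vertices.

A function on $V$ is the family of marginals of a tensor if and only if each of its rows lies in the corresponding hyperplane $H_S$. Every row of a stage of $k$ is a sum of rows with $A=\nd(k)$. Hence $I_{\loc(\GG)}$ is generated by the $2\times2$ minors of the stage matrices. Let $W_F$ now be the set of zeros of $I_{\loc(\GG)}$ with support $F$. The monomials
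\[
m_{\xx_A}=\prod_{k\in A}\tilde y_{(k,\xx_{\pa(k)}),\,x_k}
\]
satisfy \eqref{eq:potential}. So the proof of Lemma~\ref{lem:strata} shows that $W_F$ is nonempty exactly when $F$ is a support, and that \eqref{eq:blocks} is then an isomorphism $\Theta_F\times(\C^*)^{b(F)}\to W_F$.

The proof of Lemma~\ref{lem:krull} depends on the tree, so here we use tropical geometry in its place. We need three facts from \cite[Chapters 3 and 6]{MS15}. Tropicalization preserves dimension. It commutes with monomial maps. For a subvariety of $(\C^*)^N$, the tropicalization of its closure in $\C^N$ is the closure of its tropicalization in $(\R\cup\{\infty\})^N$.

\begin{definition}
A \emph{frame} $\phi$ of a support $F$ is a choice of two elements of $F_S$ for each active stage $S$. The polyhedral cone $C_\phi\subseteq\R^F$ consists of the weights $\omega$ with two properties. The restrictions of $\omega$ to two active stars of the same stage differ by a constant. On each active star, $\omega$ attains its minimum at both chosen positions.
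\end{definition}

\begin{theorem}\label{thm:local}
Every irreducible component of $\V(I_{\loc(\GG)})$ is a rational variety $\overline{W_F}$ of dimension $\delta(F)$. A support $F$ fails to give a component if and only if some support $F'\supsetneq F$ has a frame $\phi$ such that
\begin{enumerate}
\item $C_\phi$ contains a weight that is zero on $F$ and positive on $F'\setminus F$, and
\item the projection of $C_\phi$ to $\R^F$ has dimension $\delta(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The components are the maximal closures of strata. It therefore suffices to show, for $F'\supsetneq F$, that $W_F\subseteq\overline{W_{F'}}$ if and only if such a frame exists.

The variety $\Theta_{F'}$ is a product of hyperplanes in tori, and \eqref{eq:blocks} is a monomial map. So the tropicalization of $W_{F'}$ is the union of the cones $C_\phi$.

We claim that the closure of $C_\phi$ meets $\R^F\times\{\infty\}^{F'\setminus F}$ if and only if (1) holds, and that the intersection is then the projection of $C_\phi$. If (1) holds, add large multiples of that weight to the points of $C_\phi$, and note that the projection is closed. Conversely, suppose that the intersection is nonempty. For some $R$, the coordinate $t$ is then unbounded above on the polyhedron
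\[
\{(\omega,t):\ \omega\in C_\phi,\ \ |\omega|\le R\text{ on }F,\ \ \omega\ge t\text{ on }F'\setminus F\}.
\]
A recession direction with $t>0$ gives a weight as in (1). This proves the claim.

The points of $\overline{W_{F'}}$ with support $F$ form a closed subset of $W_F$. By the claim, it is empty if no frame satisfies (1). Otherwise its dimension is the largest dimension of a projection of $C_\phi$ among the frames that do. Since $W_F$ is irreducible of dimension $\delta(F)$, the theorem follows.
\end{proof}

\begin{proposition}\label{prop:global}
Every irreducible component of $\V(I_{\glo(\GG)})$ is the closure of the image of $\Theta_F\times\Gamma$ under \eqref{eq:blocks}, where $F$ is a support and $\Gamma$ is a connected component of a closed subgroup of $(\C^*)^{b(F)}$. In particular, it is rational over $\C$.
\end{proposition}

\begin{proof}
A set $C$ d-separates $A$ and $B$ if and only if it separates them in the moral graph of the ancestral closure $U$ of $A\cup B\cup C$ \cite[Proposition 3.25]{L96}. We can enlarge $A$ and $B$ until $A\cup B\cup C=U$ while keeping the separation, and this only enlarges $I_{A\indep B|C}$. So $I_{\glo(\GG)}$ is generated by the minors of relations of this form. They are binomials in the coordinates indexed by $V$.

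For $k\in U$ the set $\pa(k)\cup\{k\}$ is a clique of the moral graph, so it lies in $A\cup C$ or in $B\cup C$. The two terms of each minor therefore have the same product of monomials $m$. On $W_F$, the minor is identically zero, nowhere zero, or a unit times a binomial $c_1c_2-c_3c_4$ in the block parameters. Hence $W_F\cap\V(I_{\glo(\GG)})$ is empty or is the product of $\Theta_F$ with a closed subgroup. These sets cover $\V(I_{\glo(\GG)})$.
\end{proof}

\section{Final Remarks}

\subsection{Statistical outlook}

A null stage has a nonzero row with sum zero, so its stratum contains no distribution. In a staged forest, a stratum without null stages lies in the closure of the model. The extra components therefore add no false solutions in the simplex. They matter when constraints are derived or compared by computing with ideals. For example, Lemma~\ref{lem:implication} shows that a test of membership in the predecessor ideal, or in its radical, misses every conditional independence that needs two of the ordered relations. Theorem~\ref{thm:CM} identifies the interventional models for which the stage minors do generate all polynomial constraints. By Example~\ref{ex:chain}, this can depend on the number of experiments even when the graph, the targeted node and the state spaces are fixed.

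\subsection{Algebraic outlook}

What remains of the primary decomposition of $I_\TT$ is the structure of its nonreduced components and, outside the equidimensional case, its embedded primes. Example~\ref{ex:embedded} suggests that supports alone will not describe these. A more accessible question is to find the pairs $(\GG,\pi)$ whose predecessor ideal is radical for all state spaces. For those pairs, Theorem~\ref{thm:DAG} is the full primary decomposition. For global Markov ideals, it remains to decide which of the varieties in Proposition~\ref{prop:global} are components, and whether the subgroups there can be disconnected.

\end{document}
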